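# AN EXACT DONSKER CRITERION AND EFFICIENCY WITHOUT EQUICONTINUITY FOR PARTLY LINEAR TRANSFORMATION MODELS WITH CURRENT STATUS DATA

Claude

*Autonomous unpublished manuscript*

We ask what must be assumed about the known error distribution $F$ in the partly linear transformation model for current status data. For designs in which the linear predictor has a density that is bounded above, and bounded below on some rectangle, we find the order of the empirical process indexed by the response probabilities, for every $F$ and every sample size. This yields a necessary and sufficient condition for the Donsker property. For bounded errors it reads $\int_0^1P(|e_1-e_2|\le t)^{2/3}\,dt/t<\infty$, and it is strictly weaker than convergence of the entropy integral. Under regularity conditions on the design and the nuisance functions, we then prove that the penalized MLE of the regression parameter is efficient for every error density that is locally of bounded variation and locally bounded away from zero. A continuous linear predictor is required unless the density is locally Lipschitz. No tail or log-concavity condition is needed. The density may even jump, although the score process can then diverge on $n^{-1/3}$-neighborhoods of the truth.

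*Key words and phrases.* Current status data, Donsker classes, generic chaining, semiparametric efficiency, transformation models.

## 1. Introduction.

In a partly linear transformation model, an event time $U$ is related to covariates $Z\in\mathbb R^d$ and $W\in\mathbb R$ by

$$H(U)=\beta'Z+h(W)+e.\tag{1.1}$$

The increasing function $H$, the vector $\beta$ and the function $h$ are unknown, while the distribution function $F$ of $e$ is known. With current status data one records the covariates, an inspection time $V$ and $\Delta=\mathbf 1\{U\le V\}$. If $e$ is independent of $(V,Z,W)$, then

$$P(\Delta=1\mid V,Z,W)=F(\theta),\qquad \theta=H(V)-\beta'Z-h(W).\tag{1.2}$$

Huang [7] proved efficiency of the MLE of $\beta$ in the Cox model with such data. Ma and Kosorok [9] added the term $h$ and allowed a general $F$, subject to three requirements. Their condition B5(b) asks for a density with a bounded derivative. Their B5(c) asks that $u\mapsto F(F^{-1}(u)+s)$ be Hölder of order greater than $1/2$ after a change of variable; its purpose is to make the model a Donsker class. Their B5(d) asks that $\log F$ and $\log(1-F)$ have negative second derivatives, which, as they note, excludes Cauchy and Laplace errors. Cheng and Wang [4] avoid B5(c) by using bounded splines for a smooth $H$, but they keep B5(d) and assume three bounded derivatives of $F$. Zeng, Mao and Lin [16] treat interval censoring with smooth links and no term $h$, again through the Donsker property of the scores.

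We ask which error distributions make the model Donsker, and how much of this regularity the estimator needs.

The first question has an exact answer for designs with a continuous linear predictor (conditions A1–A3 below). Let $e_1,e_2$ be independent errors. If they are bounded, the functions $F(\theta)$ form a Donsker class if and only if

$$\int_0^1P(|e_1-e_2|\le t)^{2/3}\,\frac{dt}{t}<\infty.\tag{1.3}$$

We obtain the criterion for unbounded errors as well, and the order of the empirical process for every $F$ and $n$. Entropy integrals cannot give (1.3), since they diverge for some $F$ that satisfy it.

The closest earlier results concern a point mass $F$ and a fixed predictor. The class then consists of the indicators of planar lower layers, and it is not Donsker (Dudley [6]). For uniform points the empirical process has order $(\log n)^{3/4}$, by the upright matching theorem of Shor [13], Leighton and Shor [8] and Rhee and Talagrand [12]. Talagrand [14] explains this exponent through the geometry of ellipsoids, and Otto, Palmieri and Wagner [11] establish a limiting constant for a Gaussian analogue. We borrow two ideas from this literature: approximation errors that are square summable over scales, and lower bounds built by adding triangles scale by scale. Here they must be made to work for an arbitrary $F$, an unbounded monotone $H$ and a varying predictor.

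For the second question, we show that the penalized MLE of [9] remains efficient when the error density is merely locally of bounded variation and locally bounded away from zero. We assume a regular design, two square integrable derivatives of $h$, smooth least favorable directions and a nonrandom penalty of the order used in [9]. If the density is not locally Lipschitz, we also assume a continuous linear predictor. The usual proof is unavailable here. When the density jumps, the increments of the score process over an $n^{-1/3}$-neighborhood, which that proof requires to vanish, can grow at least like $(\log n)^{3/4}$. Our proof uses the sparseness of the jumps of the estimated transformation, together with its insensitivity to the few observations at which the score is rough. Stability has been used in place of Donsker conditions in a different setting by Chen, Syrgkanis and Austern [3].

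Section 2 gives the setup, and Section 3 the Donsker criterion. Rates of convergence are presented in Section 4 and efficiency in Section 5. Section 6 contains the proofs.

## 2. The data setup and model assumptions.

### 2.1. *The design.*

We observe $n$ i.i.d. copies $X_i$ of $X=(V,\Delta,Z,W)$, with law $P$, empirical measure $\mathbb P_n$ and empirical process $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. Condition A1 is in force throughout.

A1. $Z$ is bounded, $W\in[0,1]$ has a continuous distribution, $V$ is uniform on $[0,1]$, and $\beta$ ranges over a compact set $B$.

Any continuous distribution of $V$ reduces to the uniform one by absorbing the quantile transformation into $H$. Fix $c_1<\infty$, and let $\mathcal H$ consist of the functions on $[0,1]$ whose supremum norm and total variation sum to at most $c_1$. The class of response probabilities is

$$\mathcal F=\{F(H(v)-\beta'z-h(w)):\ \beta\in B,\ h\in\mathcal H,\ H:[0,1]\to[-\infty,\infty]\text{ nondecreasing}\}.$$

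A2. For $\beta\in B$, the law of $\beta'Z$ given $(V,W)$ has a density bounded by a constant not depending on $\beta$.

A3. For some $\beta\in B$ and $h\in\mathcal H$, the law of $(V,\beta'Z+h(W))$ dominates a positive multiple of Lebesgue measure on some rectangle.

For A2 it suffices that one component of $Z$ have a bounded conditional density given the other components and $(V,W)$, and a coefficient bounded away from zero on $B$.

We identify $\theta$ with the triple $(\beta,h,H)$. With $\|\cdot\|_2$ the $L_2(P)$ norm, put

$$\varrho(\theta_1,\theta_2)=|\beta_1-\beta_2|+\|h_1-h_2\|_2+\|H_1-H_2\|_2.$$

### 2.2. *Examples of error distributions.*

For $m\in\mathbb Z$, let
$$q_m(t)=P\{|e_1-e_2|\le t,\ e_1,e_2\in[m,m+1)\}.$$
For $1\le n\le\infty$, define

$$\Gamma_n(F)=\Bigg[\sum_{m\in\mathbb Z}\bigg(\int_{1/n}^1q_m(t)^{2/3}\,\frac{dt}t\bigg)^{3/2}\Bigg]^{1/2}.$$

Minkowski's inequality gives $\Gamma_n^{4/3}\le\int_{1/n}^1P(|e_1-e_2|\le t)^{2/3}\,dt/t$. Three cases illustrate the definition.

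1. If $e$ is bounded, then $\Gamma_\infty<\infty$ is equivalent to (1.3). By (6.1) below, both say that $F$ belongs locally to the Besov space $B^{1/2}_{2,4/3}$.
2. If $F$ has an atom, then $\Gamma_n\asymp(\log n)^{3/4}$.
3. Let $e=\sigma e_0$, where $0<\sigma\le1$ and $e_0$ has a fixed bounded density, such as the extreme value, logistic or normal density. Then $P(|e_1-e_2|\le t)\le Ct/\sigma$, while some $q_m$ is bounded below on $[\sigma,1]$. Hence $1+\Gamma_n\asymp1+[\log(n\wedge\sigma^{-1})]^{3/4}$.

## 3. The Donsker property.

THEOREM 1. *Assume* A1–A3. *There is a constant $C$, depending only on $B$, $c_1$ and the law of $(V,Z,W)$, such that for every distribution function $F$ and every $n\ge1$,*

$$C^{-1}\{1+\Gamma_n(F)\}\le E\|\mathbb G_n\|_{\mathcal F}\le C\{1+\Gamma_n(F)\}.$$

THEOREM 2. (i) *Under* A1–A3, *$\mathcal F$ is $P$-Donsker if and only if $\Gamma_\infty(F)<\infty$.*

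(ii) *Under* A1 *alone, $\mathcal F$ is $P$-Donsker whenever $F$ has a bounded density.*

By part (ii), a smooth $F$ needs no condition like B5(c), although $H$ is unbounded. Under A1–A3, the critical modulus of continuity is logarithmic.

COROLLARY 1. *Assume* A1–A3, *and consider distributions with*
$$\sup_x\{F(x+t)-F(x)\}=O([\log(1/t)]^{-\gamma})\qquad\text{as }t\downarrow0.$$
*If $\gamma>3/2$, then $\mathcal F$ is $P$-Donsker. If $\gamma=3/2$, it need not be. For each $\gamma\in(3/2,2]$, there is such an $F$ with*
$$\int_0^1\{\log N(\epsilon,\mathcal F,L_2(P))\}^{1/2}\,d\epsilon=\infty.$$

The upper bound rests on the following property of monotone functions.

LEMMA 1. *There are finite sets $T_k\subset L_2[0,1]$ with $\log|T_k|\le C2^k$ such that every nondecreasing $H:[0,1]\to[0,1]$ satisfies*
$$\sum_{k\ge0}4^k\operatorname{dist}(H,T_k)^2\le C.$$

REMARK 1. The familiar entropy bound for monotone functions makes each term of this series bounded, and it cannot be improved. The lemma says that no single function is hard to approximate at many scales. Talagrand's ellipsoid theorem [14] gives the same property for a Sobolev ball of order one.

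## 4. Penalized estimation and rates of convergence.

Fix an integer $\nu\ge2$. Let $\Im_\nu$ be the Sobolev space of functions on $[0,1]$ with $J^2(h)=\int_0^1(h^{(\nu)})^2<\infty$. Put
$$l(y,x)=y\log F(x)+(1-y)\log\{1-F(x)\},$$
and abbreviate $l(\Delta,\theta)$ to $l(\theta)$. Following [9], let $\hat\theta=(\hat\beta,\hat h,\widehat H)$ be a global maximizer of

$$L_n(\theta)=\mathbb P_nl(\theta)-\lambda_n^2J^2(h).$$

The maximum is over $\beta\in B$, over $h\in\Im_\nu$ with $|h|\le c_0$ and $\mathbb P_nh=0$, and over all nondecreasing $H$ with values in $[-\infty,\infty]$. We take $\widehat H$ to be a right-continuous step function with jumps only at the $V_i$, extended constantly to the left of the smallest one. Let $\widetilde H$ be $\widehat H$ with $-\infty$ and $+\infty$ replaced by its smallest and largest finite values (or by zero if it has none). Put $\tilde\theta=(\hat\beta,\hat h,\widetilde H)$.

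True values carry the subscript $0$. In this section and the next, A2 and A3 are replaced by the following conditions.

B1. $F$ has a density $f$ which, on every compact interval, has bounded variation and is bounded away from zero.

B2. Either $f$ is locally Lipschitz, or the bound in A2 holds for $\beta$ in a neighborhood of $\beta_0$.

B3. (a) $\beta_0$ is interior to $B$, $H_0$ is bounded on $[0,1]$, $h_0\in\Im_\nu$, $Eh_0(W)=0$ and $\sup|h_0|<c_0$. (b) $(V,W)$ has a density bounded away from zero and infinity on $[0,1]^2$, and $E\operatorname{var}[Z\mid V,W]$ is positive definite.

C. $\lambda_n$ is nonrandom and $\lambda_n\asymp n^{-1/3}$.

A maximizer exists by compactness and lower semicontinuity of $J$.

THEOREM 3. *Assume* A1, B1–B3 *and* C. *Then $J(\hat h)$, $\sup|\widetilde H|$ and $\#\{i:|\widehat H(V_i)|=\infty\}$ are all $O_p(1)$, and $\varrho(\tilde\theta,\theta_0)=O_p(n^{-1/3})$.*

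REMARK 2. Cauchy, Laplace, Student and finite normal mixture errors satisfy B1 and the first alternative of B2. Densities proportional to $\exp(-|x|^\gamma)$ with $0<\gamma<1$, and densities with jumps, need the second alternative. Our conditions on $F$ are much weaker than those of [9]. On the other hand, [9] permits $\nu=1$, a random $\lambda_n$ and more dependence between $V$ and $W$.

## 5. Weak convergence of the regression estimator.

### 5.1. *Asymptotic normality and efficiency.*

Let $\dot l(y,x)$ be the right derivative of $l$ in $x$, and put $\xi=\dot l(\Delta,\theta_0)$. As in [9], we need smoothness of the least favorable direction.

D. There are $\tilde h\in\Im_\nu^d$ and a Lipschitz map $\varphi:\mathbb R\to\mathbb R^d$ such that $D=Z-\tilde h(W)-\varphi(H_0(V))$ satisfies $E[D\xi^2\mid V]=E[D\xi^2\mid W]=0$.

Then $-D\xi$ is the score of the submodel $(\beta_0+t,\ h_0-t'\tilde h,\ H_0+t'\varphi(H_0))$, and it is orthogonal to all nuisance scores. It is therefore the efficient score. The information $\mathcal I=E[DD'\xi^2]$ is positive definite by B1 and B3.

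THEOREM 4. *Assume* A1, B1–B3, C *and* D. *Then*
$$\sqrt n(\hat\beta-\beta_0)=-\mathcal I^{-1}\mathbb G_n(D\xi)+o_p(1)\ \xrightarrow{d}\ N(0,\mathcal I^{-1}).$$

REMARK 3. The block jackknife of [9], Lemma 5, requires only asymptotic linearity, so it is valid under these conditions. We do not claim that B1 is necessary for efficiency.

### 5.2. *Failure of equicontinuity.*

The standard proof of efficiency would require the supremum below to be $o_p(1)$.

THEOREM 5. *In the setting of Theorem 4, let $f$ have a jump at $x_0$. Suppose that there are an interval $I$, a neighborhood $\mathcal N$ of $x_0$ and $\epsilon\in(0,1]$ such that*

(a) *$H_0(v)-\epsilon v$ is nondecreasing on $I$, and*

(b) *for $v\in I$, the measure $E[D_1^2\mathbf 1\{\theta_0\in\cdot\}\mid V=v]$ dominates $\epsilon$ times Lebesgue measure on $\mathcal N$.*

*Then, for some $c>0$ and all large $n$,*
$$E\sup_H\big|\mathbb G_n\big[D_1\{\dot l(\Delta,H(V)-\beta_0'Z-h_0(W))-\xi\}\big]\big|\ge c(\log n)^{3/4},$$
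*where $H$ ranges over the nondecreasing functions with $\sup|H-H_0|\le n^{-1/3}$.*

REMARK 4. Condition D is compatible with jumps. Let $V,W,Z$ be independent, with $W$ uniform and $Z$ a scalar having a smooth, compactly supported density, and let $\beta_0\ne0$. Then $E[\xi^2\mid V,W]$ and $E[Z\xi^2\mid V,W]$ are convolutions, and hence smooth functions of $H_0(V)-h_0(W)$. Project $Z$ onto the additive functions of $(V,W)$, with weight $\xi^2$. The normal equations show that the two components are smooth functions of $H_0(V)$ and of $h_0(W)$, so D holds. If $H_0$ also has a positive continuous derivative, then (a) and (b) hold as soon as $\theta_0=x_0$ and $D\ne0$ at some point of positive design density.

## 6. Proofs.

The constants $c,C$ may change from line to line. Outer expectations are used where necessary. The suprema in Lemma 3 agree almost surely with suprema over countable subclasses, because the $V_i$ and $W_i$ are distinct, $F$ is right-continuous and $PF(\theta)$ is continuous in $\theta$. We use the following known results.

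T1. (Bernstein's inequality.) For $N$ functions with $|\zeta|\le b$ and $P\zeta^2\le\sigma^2$,
$$E\max|\mathbb G_n\zeta|\le C\{\sigma\sqrt{\log2N}+b\log(2N)/\sqrt n\}.$$

T2. ([15], Theorem 2.14.2 and Lemma 3.4.2.) For a class with $|\zeta|\le b$ and $P\zeta^2<\sigma^2$, put $\mathcal J(s)=\int_0^s\{1+\log N_{[\,]}(\epsilon,L_2(P))\}^{1/2}d\epsilon$. Then $E\|\mathbb G_n\|$ is at most $C\mathcal J(b)$, and at most $C\mathcal J(\sigma)\{1+b\mathcal J(\sigma)/(\sigma^2\sqrt n)\}$.

T3. ([15], Theorem 2.7.5, and [1].) The nondecreasing functions with values in $[0,1]$ have $L_2$ bracketing entropy at most $C/\epsilon$ under every probability measure. The set $\{h:\sup|h|+J(h)\le R\}$ has entropy at most $C(R/\epsilon)^{1/\nu}$ in the supremum norm.

T4. (Talagrand's concentration inequality; see [10].) For a countable class with $|\zeta|\le b$ and $P\zeta^2\le\sigma^2$, with probability at least $1-e^{-x}$,
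$$\|\mathbb G_n\|\le2E\|\mathbb G_n\|+C(\sigma\sqrt x+bx/\sqrt n).$$

T5. ([14], Proposition 2.1.4.) Let $Y$ be a centered Gaussian process, with its canonical metric. Suppose that $t_1,\dots,t_N$ are $a$-separated and that the finite set $S_j$ lies within distance $\sigma$ of $t_j$. Then
$$E\max_{\cup_jS_j}Y\ge(ca-C\sigma)\sqrt{\log N}+\min_jE\max_{S_j}Y.$$

PROOF OF LEMMA 1. We refine the adaptive partitions of Birman and Solomjak [1]. By density and Fatou's lemma, we may assume that $H$ is continuous and strictly increasing. For a dyadic interval $I$, let $m_I$ be the increment of $H$ over $I$, and write the increments over its halves $I_\pm$ as $m_I(1\pm s_I)/2$. Put $\Phi_I=|I|^{1/3}m_I^{2/3}$. Then $\Phi_{I_\pm}=\Phi_I(1\pm s_I)^{2/3}/2$, so
$$\Phi_{I_+}+\Phi_{I_-}\le\Phi_I(1-s_I^2/9),\qquad\Phi_{I_\pm}\le2^{-1/3}\Phi_I.$$
Telescoping the first inequality gives $\sum_I\Phi_Is_I^2\le9$.

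Let $\mathcal L_k=\{I:2^{-k-1}<\Phi_I\le2^{-k}\}$. By the second inequality, each point lies in at most three members of $\mathcal L_k$. Hölder's inequality gives $\sum_{\mathcal L_k}\Phi_I\le3$, and thus $|\mathcal L_k|\le6\cdot2^k$. The union $\mathcal L_0\cup\dots\cup\mathcal L_k$ is a rooted subtree of the dyadic tree with at most $12\cdot2^k$ nodes. There are at most $\exp(C2^k)$ such trees.

The Faber–Schauder expansion writes $H$ as a linear function plus, for each $I$, a tent on $I$ of absolute height $m_I|s_I|/2$. Let $x_k$ be the sum of the tents in $\mathcal L_k$, with the linear function included in $x_0$. The partial sums of $\sum x_k$ interpolate $H$ on partitions whose mesh tends to zero, so $H=\sum x_k$. For $k\ge1$,
$$\|x_k\|_2^2\le3\sum_{\mathcal L_k}\frac{|I|m_I^2s_I^2}{12}\le4^{-k}\sum_{\mathcal L_k}\Phi_Is_I^2.$$
Hence $\eta_k=2^k\|x_k\|_2+2^{-k}$ satisfies $\sum\eta_k^2\le C$. Moreover, $x_k$ lies in one of $\exp(C2^k)$ fixed subspaces of dimension at most $C2^k$.

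For $j\le k$, round $2^{-j}\eta_j$ up to a power of two. There are at most $2j+C$ possible results. In each subspace of level $j$, cover the ball of each such radius by a net of relative mesh $4^{j-k}$. Together these nets have log cardinality at most $C2^j(k-j+1)$. Let $T_k$ consist of the sums of one net point for each $j\le k$. Then $\log|T_k|\le C2^k$ and
$$2^k\operatorname{dist}(H,T_k)\le2\sum_{j\ge0}2^{-|k-j|}\eta_j.$$
Young's convolution inequality completes the proof. □

We need some notation. For a finite measure $\mu$ on $\mathbb R$ of mass $p$, let $F_\mu(x)=\mu(-\infty,x]$, and define $\mathcal F(\mu)$ like $\mathcal F$, with $F_\mu$ in place of $F$. Let $\mu_m$ be the restriction of $\mu$ to $[m,m+1)$, and $p_m$ its mass. Put
$$\Omega(t)=\int\mu(x,x+t]^2\,dx=\iint(t-|x-y|)_+\,d\mu(x)\,d\mu(y),$$
$$\bar q(t)=\frac{\Omega(t)}t,\qquad[\mu]_n=\bigg(\int_{1/n}^1\bar q(t)^{2/3}\,\frac{dt}t\bigg)^{3/4}.$$

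The second formula for $\Omega$ shows that it is convex, and that $\bar q$ is nondecreasing and at most $p^2$. The first shows that $\Omega^{1/2}$ is subadditive in both $t$ and $\mu$. Thus $[\mu]_n$ is subadditive in $\mu$, and $\Omega(t)\le\lceil t/r\rceil^2\Omega(r)$. Consequently, for any random variable $\chi\ge0$,

$$\bar q(t)\le(\mu\otimes\mu)\{|x-y|\le t\}\le4\bar q(t),\qquad\Omega(E\chi)\le E\Omega(\chi)\le4\Omega(\|\chi\|_2).\tag{6.1}$$

In particular, $\Gamma_n(F)^2\asymp\sum_m[\mu_m]_n^2$ when $\mu$ is the law of $e$. Finally, let $\theta$ be any function of $(v,w)$ minus $\beta'z$, with $\beta\in B$, and let $\chi=\chi(v,w)\ge0$. Conditioning on $(V,W)$ and using A2 gives

$$P\mu[\theta-\chi,\theta+\chi]\le Cp\,P\chi,\qquad P\mu[\theta-\chi,\theta+\chi]^2\le C\Omega(\|\chi\|_2).\tag{6.2}$$

LEMMA 2. *Assume* A1 *and* A2, *and let $\mu$ be supported on an interval of length one. Then $E\|\mathbb G_n\|_{\mathcal F(\mu)}\le C(p+[\mu]_n)$. The same constant serves when $P$ is conditioned on $V$ lying in an interval. If $[\mu]_\infty<\infty$, then $\mathcal F(\mu)$ is Donsker.*

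PROOF. We may take $p=1$ and the support to be in $[0,1]$. We may also take $|H|\le C$, since truncation at a large level leaves $F_\mu(\theta)$ unchanged. The argument uses only A2, the bounds on $Z$ and the parameters, and continuity of the laws of $V$ and $W$. All of these survive the conditioning.

Each $h\in\mathcal H$ is a difference of bounded monotone functions. By Lemma 1 and the probability integral transformation, there are maps $\pi_k$, with at most $\exp(C2^k)$ values, such that
$$\varrho(\theta,\pi_k\theta)\le2^{-k}\eta_k(\theta),\qquad\sum_k\eta_k(\theta)^2\le C.$$
By (6.2), the links $\zeta_k=F_\mu(\pi_k\theta)-F_\mu(\pi_{k-1}\theta)$ satisfy
$$2^k\|\zeta_k\|_2^2\le C(\eta_k+\eta_{k-1})\,\bar q(2^{-k}).$$
Bernstein's tail inequality and a union bound give a random variable $Y$, with $EY\le C$, such that $|\mathbb G_n\zeta_k|\le Y(2^{k/2}\|\zeta_k\|_2+2^k/\sqrt n)$ for all $k$ and $\theta$. Hölder's inequality with exponents $4$ and $4/3$ now yields

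$$E\sup_\theta\big|\mathbb G_n\{F_\mu(\pi_{k_1}\theta)-F_\mu(\pi_{k_0}\theta)\}\big|\le C\bigg(\sum_{k_0<k\le k_1}\bar q(2^{-k})^{2/3}\bigg)^{3/4}+\frac{C2^{k_1}}{\sqrt n}.\tag{6.3}$$

It remains to treat $R_\theta=F_\mu(\theta)-F_\mu(\pi_{k_1}\theta)$. Let $r\le2^{-k_1}$. By T3, we can split the parameters into $\exp(C/r)$ cells with two properties. On each cell $\pi_{k_1}$ is constant. Each cell also has a representative $\theta^\circ$ and a function $\chi(v,w)$, with $\|\chi\|_2\le r$, such that $|\theta-\theta^\circ|\le\chi$ throughout the cell. With $\omega=\mu[\theta^\circ-\chi,\theta^\circ+\chi]$, (6.2) gives

$$|\mathbb G_nR_\theta|\le|\mathbb G_nR_{\theta^\circ}|+|\mathbb G_n\omega|+Cr\sqrt n.\tag{6.4}$$

Both $R_{\theta^\circ}$ and $\omega$ are bounded by one and have second moments at most $\sigma^2=C\Omega(2^{-k_1})\le C2^{-k_1}$. Choose $k_0=0$, $k_1=\lfloor\log_2\sqrt n\rfloor$ and $r=2^{-k_1}$. Then T1 bounds the expected supremum of (6.4) by $C$, and (6.3) gives the asserted inequality.

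Now suppose that $[\mu]_\infty<\infty$, so that $\bar q(0+)=0$. Fix $\epsilon\in(0,1)$, and choose $k_1=\lfloor\log_2(\epsilon\sqrt n)\rfloor$ and $r=\epsilon/\sqrt n$. Then $\sigma^2=o(n^{-1/2})$. For $N$ functions bounded by one, with second moments at most $\sigma^2$, the moment generating function gives
$$E\max|\mathbb G_n\zeta|\le\frac{\log2N+n\sigma^2e^{2t}}{t\sqrt n},\qquad t>0.$$
Here $\log N\le C\sqrt n/\epsilon$. Letting $n\to\infty$ and then $t\to\infty$ shows that $\limsup_nE\sup_\theta|\mathbb G_nR_\theta|\le C\epsilon$. Combining this with (6.3),
$$\lim_{k_0\to\infty}\limsup_nE\sup_\theta\big|\mathbb G_n\{F_\mu(\theta)-F_\mu(\pi_{k_0}\theta)\}\big|=0.$$
This implies asymptotic tightness ([15], Theorem 1.5.6). □

The next lemma handles unbounded errors. A monotone $H$ must divide the interval $[0,1]$ among the different parts of $\mu$, and for this reason their contributions add in squares.

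LEMMA 3. *Suppose that $E\|\mathbb G_k\|_{\mathcal F(\mu_m)}\le b_m$ for all $m$ and all $k\le n$, when sampling from $P(\cdot\mid V\in I)$ for any interval $I$. Then $E\|\mathbb G_n\|_{\mathcal F(\mu)}\le C\{p+(\sum_mb_m^2)^{1/2}\}$.*

PROOF. Put $S_m(I)=\sup_\theta|\mathbb G_n\mathbf 1\{V\in I\}F_{\mu_m}(\theta)|$. Conditioning on the number of observations in $I$ gives $ES_m(I)\le|I|^{1/2}(b_m+p_m)$.

Apply T4 to every dyadic $I$ with $|I|\ge n^{-1/2}$, taking $\sigma=p_m|I|^{1/2}$ and $x=t+2\log(1/|I|)$. The failure probabilities sum to at most $2e^{-t}$. For shorter intervals, $S_m(I)\le p_m(2+|\mathbb G_n\mathbf 1\{V\in I\}|)$. Hence there are random variables $Y_m$, with $EY_m\le C$, such that
$$S_m(I)\le2|I|^{1/2}b_m+p_mY_m\qquad\text{for all dyadic }I.$$

Let $M$ bound $|\beta'z+h(w)|$. Given $\theta$, there is an interval $I_m$, possibly a single point, such that $F_{\mu_m}(\theta)$ equals $0$ to its left and $p_m$ to its right, and $|H-m|\le M+1$ in its interior. Thus $\sum_m|I_m|\le2M+3$. Cover $I_m$ by at most two adjacent dyadic intervals of length at most $2|I_m|+2^{-|m|}$. Then
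$$|\mathbb G_nF_{\mu_m}(\theta)|\le4(2|I_m|+2^{-|m|})^{1/2}b_m+2p_mY_m+p_m\sup_x|\mathbb G_n\mathbf 1\{V>x\}|.$$
Sum over $m$ and apply the Cauchy–Schwarz inequality. □

LEMMA 4. *Let $\mathcal C$ be the set of continuous nondecreasing maps of $[0,1]$ onto itself. Let $Y$ be a centered Gaussian process on $\mathcal C$ with $E(Y_G-Y_{\tilde G})^2=\int_0^1\Omega(|G-\tilde G|)$. For every $N\ge1$, there is a set $T\subset\mathcal C$ with $\log|T|\le N$ and $E\max_TY\ge c[\mu]_N-Cp$.*

Such a process is obtained by integrating $F_\mu(G(v)-s)-F_\mu(v-s)$ against white noise in $(v,s)$.

PROOF. Let $K\ge64$ be a large even integer, and let $k_1\ge0$ be maximal with $\sum_{k=1}^{k_1}K^k\le N$. Take $s_1\ge\dots\ge s_{k_1}>0$ with $\sum s_k^2\le1/4$, and put $t_k=s_kK^{-k}$.

We build a tree in $\mathcal C$, rooted at the identity. A node of generation $k-1$ is linear on each of $K^k$ equal cells. To form a child, choose a sign for each cell, and multiply the slope by $1\pm s_k$ on the left half of the cell and by $1\mp s_k$ on the right half. The slope of every node is nonnegative, with mean one and mean square at most $\prod(1+s_k^2)\le2$. A child therefore lies within $L_2$ distance $t_k$ of its parent.

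By the Paley–Zygmund inequality, the parent has slope at least $1/2$ on at least $K^k/8$ cells. The Varshamov–Gilbert bound lets us retain at least $2^{K^k/64}$ children, any two of which have different signs on at least $K^k/64$ of these cells. Their mutual $L_1$ distances are at least $t_k/256$. By (6.1), their canonical distances are at least $\Omega(t_k)^{1/2}/256$.

Every descendant of a child lies within $L_2$ distance $2t_k/K$ of that child. By (6.1) and convexity, its canonical distance from the child is at most $\{8\Omega(t_k)/K\}^{1/2}$. If $K$ is a large enough absolute constant, T5 and backward induction show that the set $T$ of leaves satisfies
$$E\max_TY\ge c\sum_{k=1}^{k_1}\{K^k\Omega(t_k)\}^{1/2}=c\sum_{k=1}^{k_1}\{s_k\bar q(t_k)\}^{1/2},\qquad\log|T|\le N.$$

Put $a_k=\bar q((8K)^{-k})^{1/3}$ and $a^2=\sum_{k=1}^{k_1}a_k^2$, and choose $s_k=(a_k/a+2^{-k})/4$. Then $t_k\ge(8K)^{-k}$, so the last sum is at least $a^{3/2}/2$. (If $a=0$, take $T$ to be a singleton.) Since $(8K)^{k_1+1}\ge N$ and $\bar q$ is monotone, $[\mu]_N^{4/3}\le C(p^{4/3}+a^2)$. The result follows. □

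The following comparison uses the smooth maximum method of [2, 5].

LEMMA 5. *If $T$ is a finite class with envelope $\bar\zeta$, and $\mathbb G$ is the $P$-Brownian bridge, then*
$$\Big|E\max_T\mathbb G_n-E\max_T\mathbb G\Big|\le C(\log2|T|)^{2/3}(P\bar\zeta^3)^{1/3}n^{-1/6}.$$

PROOF. The function $\psi(x)=s^{-1}\log\sum_je^{sx_j}$ is within $s^{-1}\log|T|$ of $\max_jx_j$. The absolute values of its third partial derivatives sum to at most $6s^2$. Take $\mathbb G$ independent of the data, and differentiate $E\psi(\sqrt t\,\mathbb G_n+\sqrt{1-t}\,\mathbb G)$ in $t$. Integrate the Gaussian term by parts, and expand the other term in each of its $n$ independent summands. The second-order terms cancel because the covariances agree, leaving at most $Cs^2n^{-1/2}P\bar\zeta^3$. Integrate in $t$ and optimize in $s$. □

PROOF OF THEOREM 1. Let $\mu$ be the law of $e$. The upper bound follows from Lemmas 2 and 3, with $b_m=C(p_m+[\mu_m]_n)$.

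For the lower bound, let $S=\beta'Z+h(W)$ be as in A3. We may take the rectangle to be $I\times[s,s+2/R]$ for an integer $R$. Split $[m,m+1)$ into $R$ equal parts. By subadditivity, the restriction $\mu_m^\circ$ of $\mu$ to one of them, say $[x_m,x_m+1/R)$, satisfies $[\mu_m^\circ]_n\ge[\mu_m]_n/R$.

Retain only those $m$ with $p_m\ge n^{-1/8}$, of which there are at most $n^{1/8}$. The others contribute at most $n^{-1/8}(\log n)^{3/2}\le C$ to $\sum_m[\mu_m]_n^2$. Divide $I$ into consecutive intervals $I_m$, with lengths proportional to $[\mu_m^\circ]_n^2$. On $I_m$ put
$$H=x_m+s+(1+G_m)/R,$$
where $G_m\in\mathcal C$ has its argument rescaled to $I_m$. This function is nondecreasing on $I$, and we extend it monotonically.

The increments of $F$ dominate those of $F_{\mu_m^\circ}$. For two functions $H$ of this form and $V\in I_m$, the values of $F_{\mu_m^\circ}(H-S)$ agree unless $S\in[s,s+2/R]$. By A3, the squared $L_2(P)$ distance between the corresponding members of $\mathcal F$ is therefore at least
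$$c\sum_m|I_m|\int_0^1\Omega_{\mu_m^\circ}(|G_m-\tilde G_m|).$$

Let each $G_m$ range over the set given by Lemma 4 with $N=n^{1/8}$. This defines $T\subset\mathcal F$ with $\log|T|\le n^{1/4}$. Monotonicity of $\bar q$ gives $[\mu_m^\circ]_N\ge8^{-3/4}[\mu_m^\circ]_n$. Compare the isonormal process on $T$ with a sum of independent processes from Lemma 4, using the Sudakov–Fernique inequality. Its expected maximum is at least
$$c\sum_m|I_m|^{1/2}([\mu_m^\circ]_n-Cp_m)\ge c\Gamma_n-C.$$
Passing to the Brownian bridge costs at most one, and passing to $\mathbb G_n$ costs at most $C$ by Lemma 5. Finally, $\mathcal F$ contains $\mathbf 1\{v>1/2\}$, so $E\|\mathbb G_n\|_{\mathcal F}\ge c$. The two lower bounds together give the theorem. □

PROOF OF THEOREM 2. A bounded Donsker class has $\sup_nE\|\mathbb G_n\|<\infty$ ([15], Lemma 2.3.11). Since $\Gamma_n\uparrow\Gamma_\infty$, Theorem 1 gives necessity in (i).

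For sufficiency, each $\mathcal F(\mu_m)$ is Donsker by Lemma 2, and hence so is $\mathcal F(\sum_{|m|\le r}\mu_m)$. Apply Lemma 3 to $\sum_{|m|>r}\mu_m$, with $b_m=C(p_m+[\mu_m]_\infty)$. The expected supremum for this remainder tends to zero as $r\to\infty$, uniformly in $n$. Asymptotic tightness follows.

For (ii), the functions $F_{\mu_m}$ are uniformly Lipschitz. After truncating $H$, T3 bounds the bracketing entropy of $\mathcal F(\mu_m)$ by $C/\epsilon$, also under the conditioned laws. This class is therefore Donsker. Its envelope is $p_m$, so T2 allows $b_m=C\sqrt{p_m}$. Since $\sum_mb_m^2<\infty$, the preceding argument applies. □

PROOF OF COROLLARY 1. The assumed modulus gives $q_m(t)\le Cp_m[\log(2/t)]^{-\gamma}$. For $\gamma>3/2$, it follows that $\Gamma_\infty^2\le C\sum_mp_m<\infty$.

For the examples, take the Cantor measure whose $k$th generation has $2^k$ intervals, each of mass $2^{-k}$ and length $\ell_k=3^{-k}\exp(-2^{k/\gamma})$. An interval of length $\ell_k$ meets at most two of them. Both the modulus of continuity and $\bar q(t)$ thus have exact order $[\log(2/t)]^{-\gamma}$. For $\gamma=3/2$, this gives $\Gamma_\infty=\infty$.

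To bound the entropy from below, restrict the measure to one Cantor interval of length less than $1/R$. Use one generation of the construction in Lemma 4, with $2^j$ cells and $s_1=1/2$, and embed it in $\mathcal F$ as in Theorem 1. We obtain $\exp(c2^j)$ functions at mutual distance at least $c2^{-j/2}j^{-\gamma/2}$. The entropy integral is therefore at least $c\sum_{j\ge6}j^{-\gamma/2}$, which diverges for $\gamma\le2$. □

For the remaining proofs, put $\delta=n^{-1/3}$, $g=\beta'z+h(w)$ and $u=\theta-\theta_0$. Moving a constant between $h$ and $H$ changes neither the function $\theta$ nor $J(h)$, so we normalize all parameters by $Eh(W)=0$. With probability tending to one, every parameter with $\beta\in B$ and $h\in\Im_\nu$ uniformly close to $h_0$ satisfies the constraints after recentering. For $\hat h$ the recentering constant is $O_p(n^{-1/2})$ once $J(\hat h)=O_p(1)$, so it does not affect the results.

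Condition B3(b) gives
$$\varrho(\theta_1,\theta_2)\le C\|\theta_1-\theta_2\|_2.\tag{6.5}$$
Indeed, conditioning on $(V,W)$ controls the difference in $\beta$, and comparison with the product of the marginal laws separates the other two components.

Call any number between the two one-sided derivatives of $l(y,\cdot)$ at $x$ a *slope* at $x$. Take $f$ right-continuous. From now on, $\mu$ denotes the measure $C(dx+|df|)$ on a compact interval containing all arguments that occur. For large $C$, any two slopes at points $x_1\le x_2$ differ by at most $\mu[x_1,x_2]$. Under either alternative of B2, for $\beta$ near $\beta_0$ and $\chi=\chi(v,w)\ge0$,

$$E\{\mu[\theta-\chi,\theta+\chi]\mid V,W\}\le C\chi.\tag{6.6}$$

Given $(V,Z,W)$, the mean of $\dot l(\Delta,x)$ is $\Psi(x)=\{F(\theta_0)-F(x)\}f(x)/[F(x)\{1-F(x)\}]$. On compact sets it satisfies

$$\Psi(x)\ge c(\theta_0-x)\qquad\text{for }x\le\theta_0,\tag{6.7}$$

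$$\big|\Psi(\theta_0+u)+uE[\xi^2\mid V,Z,W]\big|\le C|u|\,\mu[\theta_0-|u|,\theta_0+|u|].\tag{6.8}$$

When we speak of consecutive observations, they are ordered by $V_i$. A *block* is a maximal set of observations on which $\widehat H$ takes one finite value.

PROOF OF THEOREM 3. *Step* 1: *the rate.* Let $M$ bound $|H_0|+|g|$ over all admissible $g$. Choose $M_1\ge M+1$ so large that both $F(-M)\log F(-M_1)$ and $\{1-F(M)\}\log\{1-F(M_1)\}$ are at most $-2$. Put $\bar l=l$ on $[-M_1,M_1]$. For $x<-M_1$, put
$$\bar l(1,x)=l(1,-M_1),\qquad\bar l(0,x)=(x+M_1+1)_+\,l(0,x),$$
and define $\bar l$ symmetrically for $x>M_1$. Then $\bar l$ is bounded and Lipschitz, and $l\le\bar l\le0$.

Let $\bar\theta$ be $\hat\theta$ with $\widehat H$ truncated at $\pm M_2$, where $M_2=M_1+M+1$. Then $\bar l(\bar\theta)=\bar l(\hat\theta)\ge l(\hat\theta)$. Whenever $|H|\le M_2$,
$$P\{\bar l(\theta)-l(\theta_0)\}\le-c\|u\|_2^2.$$
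This follows from Pinsker's inequality where $|\theta|\le M_1$, and from the choice of $M_1$ elsewhere. With $d_n(\theta)=\|u\|_2+\delta J(h)$, the inequality $L_n(\hat\theta)\ge L_n(\theta_0)$ therefore implies
$$c\,d_n(\bar\theta)^2\le(\mathbb P_n-P)\{\bar l(\bar\theta)-l(\theta_0)\}+C\delta^2.$$

For $r\ge\delta$, the functions $\bar l(\theta)-l(\theta_0)$ with $d_n(\theta)\le r$ have bracketing entropy at most $C/\epsilon+C\{r/(\delta\epsilon)\}^{1/2}$. Thus $\mathcal J(Cr)\le Cr\delta^{-1/2}$. By T2, the expected supremum of $|\mathbb P_n-P|$ over these functions is at most $Cr\delta$. Markov's inequality gives $P\{2^j\delta\le d_n(\bar\theta)<2^{j+1}\delta\}\le C2^{-j}$ for large $j$, on the event that $\theta_0$ is admissible.

Hence $J(\hat h)=O_p(1)$ and, by (6.5), $\varrho(\bar\theta,\theta_0)=O_p(\delta)$. Sobolev interpolation gives $\sup|\hat g-g_0|=O_p(\delta^{1/2})$.

*Step* 2: *the boundary.* Put $a=-M-1$. By (6.7), there is $c_*>0$ with $E[\dot l(\Delta,t-g_0)\mid V]\ge3c_*$ for $t\in[a-1,a]$. Choose $a_1<a-1$ so that $-\log\{1-F(a_1+M)\}\le c_*$. On $[a_1,a-1]$, the same conditional mean has a positive lower bound.

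If $|t-t_j|\le\epsilon$ and $\sup|\hat g-g_0|\le\epsilon$, then
$$\dot l(\Delta,t-\hat g)\ge\dot l(\Delta,t_j-g_0)-\mu[t_j-g_0-2\epsilon,\ t_j-g_0+2\epsilon].$$
By (6.6), the subtracted term has conditional mean at most $C\epsilon$. Take a small fixed $\epsilon$ and finite grids of points $t_j$ in the two intervals. Hoeffding's inequality, applied conditionally on the $V_i$ and summed over $k$, gives $Y_n=O_p(1)$ such that
$$\sum_{i\le k}\dot l(\Delta_i,t-\hat g_i)\ge2c_*k\,\mathbf 1\{t\ge a-1\}-Y_n\qquad\text{for all }k\le n,\ t\in[a_1,a].$$

Let $k(t)=\#\{i:\widehat H(V_i)<t\}$. We replace $\widehat H$ first by $\widehat H\vee a_1$ and then by $\widehat H\vee a$. In the first move, the observations with $\Delta_i=1$ add some amount $G\ge0$ to $nL_n$, and the others subtract at most $c_*k(a_1)$. The second move adds
$$\int_{a_1}^a\sum_{i\le k(t)}\dot l(\Delta_i,t-\hat g_i)\,dt\ge2c_*k(a-1)-CY_n.$$
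By maximality, $G+c_*k(a-1)\le CY_n=O_p(1)$.

The lowest block contains an observation with $\Delta_i=1$, since otherwise lowering the block would increase the likelihood. If its value $x$ is below $a_1$, then $G\ge\log F(a_1-M)-\log F(x+M)$. Thus $x$ is bounded below in probability. The upper boundary is symmetric. It follows that $\sup|\widetilde H|=O_p(1)$, and that $|\widehat H|>M_2$ at only $O_p(1)$ extreme observations. These span intervals of total length $O_p(1/n)$, so $\varrho(\tilde\theta,\bar\theta)=O_p(n^{-1/2})$. □

We need one more maximal inequality.

LEMMA 6. *Consider a class with $|\zeta|\le b$ and $P|\zeta|\le r_0$. Suppose that $\log2N_{[\,]}(r,L_1(P))\le a/r$ for $r\le r_0$, and that $r_1=(ab/n)^{1/2}\le r_0$. Then $E\|\mathbb G_n\|\le C\sqrt{ab}\,\log(2r_0/r_1)$.*

PROOF. Truncate the brackets to $[-b,b]$. Chain through their lower endpoints at the sizes $r_0,r_0/2,\dots$, stopping in $[r_1,2r_1)$. At size $r$ there are at most $\exp(2a/r)$ links, with second moments at most $Cbr$. By T1 they contribute at most $C\{\sqrt{ab}+ab/(r\sqrt n)\}\le C\sqrt{ab}$. The widths of the last brackets contribute the same amount, plus $Cr_1\sqrt n=C\sqrt{ab}$. □

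PROOF OF THEOREM 4. We work on an event of arbitrarily high probability on which the bounds of Theorem 3 hold with fixed constants. Put $\kappa=\delta^{1/8}$. The exponents below are chosen only for convenience.

*Step* 1: *there are few large errors.* We claim that

$$\#\{i:|\widehat H(V_i)-H_0(V_i)|>\kappa\}=O_p(\kappa^{-4}\log n).\tag{6.9}$$

Call $i$ *low* if $-\infty<\widehat H(V_i)<H_0(V_i)-\kappa/2$. Since $H_0$ is nondecreasing, a maximal run of consecutive low observations ends at the end of a block. We may therefore raise $\widehat H$ slightly on the run, and maximality gives $\sum\dot l(\Delta_i,\hat\theta_i)\le0$ over the run.

Round each $\widehat H(V_i)$ down to a multiple $x_i$ of $\epsilon\kappa$. Since $\sup|\hat g-g_0|=o(\kappa)$,
$$\dot l(\Delta_i,\hat\theta_i)\ge\dot l(\Delta_i,x_i-g_{0i})-\mu[x_i-g_{0i}-2\epsilon\kappa,\ x_i-g_{0i}+2\epsilon\kappa].$$
For fixed $x_i\le H_0(V_i)-\kappa/2$ and small fixed $\epsilon$, the right side has mean at least $c\kappa$ given $V_i$, by (6.6) and (6.7). There are at most $n^{C/\kappa}$ choices of the run and of the monotone sequence $(x_i)$. By Hoeffding's inequality, all runs have length at most $C\kappa^{-3}\log n$, with probability tending to one.

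Suppose that a run contains an observation with $\widehat H<H_0-\kappa$, and does not start at the first observation with a finite value. Then $H_0$ increases by at least $\kappa/2$ between the predecessor of the run and that observation. There are thus at most $C/\kappa$ such runs. Errors of the other sign are treated symmetrically, which proves (6.9).

Let $\theta^\kappa$ be $\tilde\theta$ with $\widetilde H$ truncated pointwise to $[H_0-\kappa,H_0+\kappa]$. It belongs to the deterministic convex set
$$\mathcal K=\{\theta:H\text{ nondecreasing},\ \sup|H-H_0|\le\kappa,\ J(h)\le C,\ \varrho(\theta,\theta_0)\le C\delta\}.$$
For large $n$, we have $|u|\le2\kappa$ on $\mathcal K$, and all members of $\mathcal K$ are admissible with probability tending to one. Since $l\le0$ and $l(\theta^\kappa)$ is bounded, (6.9) gives

$$L_n(\theta^\kappa)\ge L_n(\hat\theta)-O_p(\delta^{5/2}\log n)\ge\sup_{\mathcal K}L_n-o_p(\kappa\delta^2).\tag{6.10}$$

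*Step* 2: *an envelope.* Put $\chi_\theta=|H-H_0|+|h-h_0|+C|\beta-\beta_0|$, which dominates $|u|$. By T3, there is a fixed family of $\exp(C/\delta)$ uniformly bounded functions $\chi(v,w)$, with $\|\chi\|_2\le C\delta$, one of which dominates $\chi_{\tilde\theta}$. Let $\omega=\mu[\theta_0-\chi,\theta_0+\chi]$. By (6.6), $P\omega\le C\delta$ and $P\chi\omega\le C\delta^2$. These functions are bounded and nonnegative, so T1 gives, uniformly over the family,

$$\mathbb P_n\omega=O_p(\delta),\qquad\mathbb P_n\chi\omega=O_p(\delta^2).\tag{6.11}$$

Henceforth $\chi$ is the dominating member. Any slope at a finite $\hat\theta_i$ then lies within $\omega(X_i)$ of $\xi_i$.

*Step* 3: *the jumps are sparse.* Divide $[0,1]$ into $K=\lceil\delta^{-1}\kappa^{-1/8}\rceil$ equal cells. Put $k=n/K$ and $\tau=\kappa^{1/80}\log n$. We claim that, with probability tending to one, at most $\tau K$ cells contain a jump of $\widetilde H$.

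Let $S(x)=\sum_{V_i<x}\xi_i$. The value of a block can be moved in both directions, so there are slopes at the $\hat\theta_i$ that sum to zero over each block. Hence any two jump points $x_1<x_2$ of $\widetilde H$ satisfy

$$|S(x_2)-S(x_1)|\le\sum_{x_1\le V_i<x_2}\omega(X_i).\tag{6.12}$$

With probability tending to one, every cell contains at most $2k$ observations and, by Hoeffding's inequality, $S$ oscillates by at most $\sqrt k\log n$ on every cell.

Form groups of $L=\lceil\kappa^{-1/20}\rceil$ consecutive cells. Call a group *bad* if the sum of $\omega(X_i)$ over it exceeds $\sqrt k$. By (6.11), the number of cells in bad groups is
$$O_p(Ln\delta/\sqrt k)=O_p(KL\kappa^{1/16})=O_p(K\kappa^{1/80}).$$

For each group, let $N$ count the ordered pairs of its cells at whose left endpoints $S$ differs by at most $3\sqrt k\log n$. For cells $j\ge1$ apart, this difference is a sum of bounded, independent, centered variables with total variance at least $cjk$. By the Berry–Esseen theorem, the pair is counted with probability at most $Cj^{-1/2}\log n$. Thus $EN\le CL^{3/2}\log n$.

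In a group that is not bad, (6.12) shows that every pair of cells containing jumps is counted. Such a group has at most $\sqrt N$ cells with jumps. Summing over groups gives $O_p(KL^{-1/4}\sqrt{\log n})=o_p(\tau K)$ cells, and the claim follows.

Let $\mathcal K_s$ consist of those members of $\mathcal K$ whose $H$ is the truncation, as in Step 1, of a nondecreasing step function bounded by $C$ with jumps in at most $\tau K$ cells. This set is deterministic, and we may assume that $\theta^\kappa\in\mathcal K_s$.

*Step* 4: *the rough observations have little influence.* Define the event
$$A=\{\mu[\theta_0-2\kappa,\theta_0+2\kappa]>\kappa^{1/2}\},$$
which depends only on $(V,Z,W)$. By (6.6), $P(A\mid V,W)\le C\kappa^{1/2}$. Consider the concave criterion
$$Q_n(\theta)=\mathbb P_n[\mathbf 1_{A^c}\xi u]-\tfrac12P[\xi^2u^2]-\lambda_n^2J^2(h),$$
which uses only the observations outside $A$.

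The function $R_\theta=l(\theta)-l(\theta_0)-\mathbf 1_{A^c}\xi u$ is Lipschitz in $u\in[-2\kappa,2\kappa]$, with constant $\kappa^{1/2}+C\mathbf 1_A$. Given $(V,W)$, this constant has second moment at most $C\kappa^{1/2}$. The class $\{R_\theta:\theta\in\mathcal K\}$ therefore has bound $C\kappa$, $L_2$ radius $C\kappa^{1/4}\delta$ and bracketing entropy at most $C\kappa^{1/4}/\epsilon$. By T2,
$$\sup_{\mathcal K}|(\mathbb P_n-P)R_\theta|=O_p(\kappa^{1/4}\delta^2).$$
Integrating (6.8) and applying (6.6) gives $|PR_\theta+P\xi^2u^2/2|\le CP\chi_\theta^3\le C\kappa\delta^2$. Hence

$$\sup_{\mathcal K}|L_n-\mathbb P_nl(\theta_0)-Q_n|=O_p(\kappa^{1/4}\delta^2).\tag{6.13}$$

Let $\theta^*$ maximize $Q_n$ over $\mathcal K_s$ to within $1/n$, chosen measurably from the observations outside $A$. By (6.10) and (6.13), both $Q_n(\theta^\kappa)$ and $Q_n(\theta^*)$ are within $O_p(\kappa^{1/4}\delta^2)$ of $\sup_{\mathcal K}Q_n$. The midpoint of $\theta^\kappa$ and $\theta^*$ lies in $\mathcal K$. There $Q_n$ exceeds the average of these two values by at least $P[\xi^2(\theta^\kappa-\theta^*)^2]/8$. By (6.5),

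$$\varrho(\theta^\kappa,\theta^*)=O_p(\kappa^{1/8}\delta)=O_p(1/K).\tag{6.14}$$

*Step* 5: *the empirical term.* Let $\rho_\theta$ denote any function whose value at each observation is a slope at $\theta$. By B2, all such functions agree $P$-almost everywhere. We show that, for every choice and every coordinate $j$,

$$\mathbb G_n[D_j(\rho_{\theta^\kappa}-\xi)]=o_p(1).\tag{6.15}$$

Write
$$\rho_{\theta^\kappa}-\xi=\{\rho_{\theta^\kappa}-\dot l(\theta^*)\}+\mathbf 1_{A^c}\{\dot l(\theta^*)-\xi\}+\mathbf 1_A\{\dot l(\theta^*)-\xi\}.$$
By (6.6), $L_1$ brackets of size $r$ for the components of $\theta$ give brackets of size $Cr$ that contain all choices of $\rho_\theta$.

For the first term, we count such brackets for $\mathcal K_s$ when $r\le C/K$. There are at most $(K+1)^{\tau K}$ choices of the cells with jumps. The constant values between these cells require at most $(C/r)^{\tau K+1}$ brackets. The cells themselves have total length at most $\tau$, and so require $\exp(C\tau/r)$ brackets. Truncation does not widen a bracket. Since $\nu\ge2$, the pair $(\beta,h)$ has entropy at most $Cr^{-1/2}$. The total entropy is thus at most $a/r$, where
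$$a=C(\tau\log n+K^{-1/2}).$$
In view of (6.14), apply Lemma 6 to the functions $D_j\{\rho_{\theta_1}-\dot l(\theta_2)\}$ with $\theta_1,\theta_2\in\mathcal K_s$ and $\varrho(\theta_1,\theta_2)\le C/K$, taking $b=C$ and $r_0=C/K$. The first term contributes $O_p(\sqrt a\log n)=o_p(1)$.

The second term is bounded by $\kappa^{1/2}$, by the definition of $A$. Apply Lemma 6 over all of $\mathcal K$, with $a=C$, $b=C\kappa^{1/2}$ and $r_0=C\delta$. This term contributes $O_p(\kappa^{1/4}\log n)=o_p(1)$.

For the third term, use the original labeling of the sample. Condition on which observations fall in $A$ and on the values of the others. Then $\zeta=D_j\{\dot l(\theta^*)-\xi\}$ is a fixed bounded function, and the observations in $A$ are i.i.d. from $P(\cdot\mid A)$. In
$$\mathbb G_n(\mathbf 1_A\zeta)=n^{-1/2}\sum_{X_i\in A}\{\zeta(X_i)-P(\zeta\mid A)\}+P(\zeta\mid A)\,\mathbb G_n\mathbf 1_A,$$
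both summands have second moment $O(P(A))=o(1)$. This proves (6.15).

*Step* 6: *the score equation.* Fix $j$. Add $t$ to the $j$th coordinate of $\hat\beta$, replace $\hat h$ by $\hat h-t\tilde h_j$, and replace each finite value of $\widehat H$ by $\widehat H+t\varphi_j(\widehat H)$. This path is admissible for small $|t|$. At $t=0$, the right derivative of $L_n$ along it is nonpositive and the left derivative is nonnegative. A convex combination of the two therefore vanishes.

The penalty has derivative $O(\delta^2)$. Hence there are slopes $\rho_i$ at the finite $\hat\theta_i$ such that
$$n^{-1}\sum_{i:|\hat\theta_i|<\infty}\widehat D_j(X_i)\rho_i=O(\delta^2),\qquad\widehat D=Z-\tilde h(W)-\varphi(\widetilde H(V)).$$
Replacing $\widehat D$ by $D$ changes the left side by at most
$$|\mathbb P_n(\widehat D_j-D_j)\xi|+C\,\mathbb P_n\chi\omega+O(1/n).$$
This is $o_p(n^{-1/2})$, by (6.11) and because the functions $\xi\varphi_j(H(V))$, with $H$ monotone and $|H|\le C$, form a Donsker class with mean zero.

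By (6.9), $\hat\theta_i=\theta_i^\kappa$ for all but $o_p(\sqrt n)$ observations. Thus $\mathbb P_nD_j\rho_{\theta^\kappa}=o_p(n^{-1/2})$ for some choice of slopes, and (6.15) gives
$$\mathbb P_nD\xi+PD\dot l(\theta^\kappa)=o_p(n^{-1/2}).$$
Finally, (6.6), (6.8) and condition D yield
$$PD\dot l(\theta^\kappa)=-P[D\xi^2(\theta^\kappa-\theta_0)]+O(\delta^2)=\mathcal I(\hat\beta-\beta_0)+O(\delta^2).$$
Since $\delta^2=o(n^{-1/2})$, the theorem follows. □

PROOF OF THEOREM 5. Choose $\lfloor|I|/\delta\rfloor$ nonoverlapping intervals $[v_m,v_m+\delta]$ in $I$. Put $H=H_0$ outside them, and
$$H(v_m+\delta x)=H_0(v_m+\delta x)+\epsilon\delta\{G_m(x)-x\},\qquad0\le x\le1,\quad G_m\in\mathcal C.$$
These functions are within $\delta$ of $H_0$, and they are nondecreasing by (a).

Both $\dot l(0,\cdot)$ and $\dot l(1,\cdot)$ jump at $x_0$. Their values at nearby points on opposite sides of $x_0$ therefore differ by at least $c$. By (b), for large $n$, the squared $L_2(P)$ distance between two of the functions in the theorem is at least
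$$c\delta^2\sum_m\int_0^1|G_m-\tilde G_m|.$$

Apply Lemma 4 to a unit point mass, for which $\Omega(t)=t$, with $N=n^{1/12}$. By the Sudakov–Fernique inequality, we obtain a subclass $T$ with $\log|T|\le N/\delta$ on which the isonormal process has expected maximum at least $c(\log n)^{3/4}-C$. Passing to the Brownian bridge costs $O(1)$. The envelope $C\mu[\theta_0-\delta,\theta_0+\delta]$ has third moment $O(\delta)$ by (6.6). By Lemma 5, passing to $\mathbb G_n$ therefore costs at most $C(N/\delta)^{2/3}\delta^{1/3}n^{-1/6}=C$. □
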